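\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\def\R{\mathbf{R}}
\def\K{\mathscr{K}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}
\title{The Minimum of the Cognitive Action:\\ A Proof by Completing the Square}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The cognitive action is a functional that scores the whole trajectory of the
weights of a learning agent. Betti, Gori and Melacci proved that it attains its
minimum, even when the loss is not convex. This paper gives a simpler proof of
their theorem. Completing the square in the kinetic energy singles out one
combination of acceleration and velocity, which we take as the unknown. The
initial conditions and the mixed kinetic term then disappear from the problem,
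and one weak limit in $L^2$, with Fatou's lemma, yields the minimum. The compact
Sobolev embeddings and the weak--strong convergence argument of the earlier
proofs are not needed. We also show that stationarity alone does not imply
minimality, and we derive the two companion theorems on the reset of the
dynamics from a single differential inequality.
\end{abstract}

\section{Introduction}
An agent that learns from a stream of data changes its weights while the data
arrive, so the outcome of learning is a curve in weight space. The principle of
least cognitive action~\cite{BG16} selects this curve as mechanics selects the
motion of a particle, with the loss in the role of the potential. For this to be
an optimization principle, the action must have a minimum. The basic theorem of
Betti, Gori and Melacci~\cite[Theorem~1]{BGM} says that it does, for a kinetic
energy that involves the acceleration as well as the velocity. Their
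fourth-order Cognitive Action Laws (CAL) are the Euler--Lagrange equations of
this problem.

The proof in~\cite{BGM} adapts a lemma of Liero and Stefanelli~\cite{LS} on
weighted functionals in Lagrangian mechanics (see~\cite{MP} for a related convex
problem). The closest earlier work, and the simplest complete proof that we know,
is due to Betti and Gori~\cite{BG19}. They apply the direct method with a
convergence that is strong for the weights and their velocities and weak for the
accelerations. This creates three tasks. First, a minimizing sequence must be
shown to have a subsequence that converges in this sense, for which they use the
compact embedding of $H^2$ in $H^1$. Second, the initial conditions must survive
in the limit, for which they use the compact embedding of $H^1$ in the continuous
functions. Third, the product of velocity and acceleration has no sign, and it is
handled by a result on the pairing of weakly and strongly convergent sequences.

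In this paper a change of unknown removes all three tasks. The action becomes a
squared norm plus the integral of a nonnegative function, to be minimized over
the whole of $L^2$. The proof is still an instance of the direct method, and the
devices behind it are classical in other settings. Describing a trajectory by its
control, so that weak convergence of controls gives pointwise convergence of
states, is standard for linear control systems~\cite{LM}. Shifting the control to
cancel a cross term is standard in linear-quadratic theory~\cite{AM}. Fatou's
lemma is already applied to the potential in~\cite{BG19}. Our contribution is to
observe that, once these are combined, nothing else is needed.

We also examine the three further theorems of~\cite{BGM}, none of which is used
in the proof of existence. Its Theorem~2, by which a stationary trajectory is a
minimizer, is false without an additional hypothesis: we give a counterexample
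and prove it under convexity. Its Theorems~3 and~4 say that a pause in the input
can erase the derivatives of the weights and preserve their values. We obtain
both from an explicit choice of the parameters.

\section{Cognitive action}
\label{sec:action}
Let $0<T<\infty$, let the input $u\colon(0,T)\to\R^m$ be measurable, and let the
potential $U\in C^1(\R^n\times\R^m)$ be nonnegative. Given $q^0,q^1\in\R^n$, the
admissible trajectories of the weights form the set
\[
\K=\{\,q\in H^2((0,T),\R^n)\mid q(0)=q^0,\ \dot q(0)=q^1\,\}.
\]
As usual, $q\in H^2$ means that $q$ and $\dot q$ are absolutely continuous on
$[0,T]$ and $\ddot q\in L^2$. The cognitive action $\Gamma\colon\K\to[0,+\infty]$
is
\begin{equation}
\Gamma(q)=\int_0^T e^{\theta t}\Bigl(\frac\mu2|\ddot q|^2+\frac\nu2|\dot q|^2
+\gamma\,\dot q\cdot\ddot q+\frac k2|q|^2+U(q,u)\Bigr)\,dt,
\label{action}
\end{equation}
where $\theta>0$ and $\gamma=\gamma_1\gamma_2$ with $\gamma_1,\gamma_2$
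real.\footnote{The mixed term comes from expanding
$\frac12|\gamma_1\dot q+\gamma_2\ddot q|^2$. The arXiv text of~\cite{BGM}, whose
numbering we follow, has the misprint $\gamma=\gamma_2\cdot\gamma_2$;
compare~\cite{BG19}.} It is finite whenever $u$ is bounded.

\begin{theorem}[{\cite[Theorem~1]{BGM}}]
\label{main}
Suppose that
\begin{equation}
\mu>\gamma_2^2,\qquad \nu>\gamma_1^2,\qquad k>0.
\label{coerc}
\end{equation}
Then $\Gamma$ attains its minimum on $\K$.
\end{theorem}
\begin{proof}
The proof opens Appendix~\ref{app}.
\end{proof}

The idea is contained in the identity
\begin{equation}
\frac\mu2|\ddot q|^2+\frac\nu2|\dot q|^2+\gamma\,\dot q\cdot\ddot q
=\frac\mu2\Bigl|\ddot q+\frac\gamma\mu\dot q\Bigr|^2
+\frac{\mu\nu-\gamma^2}{2\mu}|\dot q|^2 .
\label{square}
\end{equation}
One can think of $w=\ddot q+(\gamma/\mu)\dot q$ as the force applied to a unit
mass with friction coefficient $\gamma/\mu$. Every force in $L^2$ produces
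exactly one admissible motion, so there is no constraint on $w$. The position and
the velocity at a given time are, up to constants, integrals of $w$ against fixed
kernels. They therefore converge when the forces converge weakly, by the very
definition of weak convergence. Apart from the square of the force, the
Lagrangian is a nonnegative function of position and velocity, and for such a
function pointwise convergence is all that Fatou's lemma asks.
Table~\ref{tab} compares this argument with the earlier one.

\begin{table}[ht]
\centering
\caption{What the two proofs of Theorem~\ref{main} use.}
\label{tab}
\smallskip
\begin{tabular}{lcc}
 & Proof in~\cite{BG19} & This paper\\
\hline
Weak compactness, semicontinuity of the norm & yes & yes\\
Fatou's lemma & yes & yes\\
Bound on the full $H^2$ norm & yes & no\\
Compact embedding of $H^2$ in $H^1$ & yes & no\\
Closedness of $\K$, by embedding $H^1$ in $C^0$ & yes & no\\
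Weak--strong convergence of products & yes & no\\
Terms passed to the limit separately & five & two\\
\hline
\end{tabular}
\end{table}

\begin{remark}
Of the conditions~\eqref{coerc}, the proof uses only the consequences $\mu>0$,
$\mu\nu\ge\gamma^2$ and $k\ge0$. Of the regularity of $U$ it uses only
continuity, and a potential bounded below is made nonnegative by adding a
constant. The factor $e^{\theta t}$ can be replaced by any measurable weight
lying between two positive constants. Thus the version in~\cite{BG19} is covered
too.
\end{remark}

\begin{remark}
The omitted steps are not present in disguise, since the proof works where they
are false. Replace $\R^n$ by a separable Hilbert space, and let $U\ge0$ be Borel
and weakly sequentially lower semicontinuous in $q$. Positions and velocities now
converge weakly at each time, which is enough for Fatou's lemma, so the minimum
exists. Yet for an orthonormal sequence $(e_j)$ the curves $q_j(t)=t^2e_j$ tend
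weakly to zero in $H^2$, have no subsequence converging strongly in $H^1$, and
all give the same positive value to
$\int_0^Te^{\theta t}\dot q_j\cdot\ddot q_j\,dt$.
\end{remark}

We now turn to stationarity. The CAL equations of~\cite{BGM} are
\begin{equation}
\mu q^{(4)}+2\theta\mu q^{(3)}+(\theta^2\mu+\theta\gamma-\nu)\ddot q
+\theta(\theta\gamma-\nu)\dot q+kq+\nabla_qU(q,u)=0,
\label{CAL}
\end{equation}
and the conditions at the free end $t=T$ are
\begin{equation}
\mu\ddot q+\gamma\dot q=0,\qquad
\mu q^{(3)}+\theta\mu\ddot q+(\theta\gamma-\nu)\dot q=0.
\label{bc}
\end{equation}
The following statement corrects~\cite[Theorem~2]{BGM}, which has no convexity
assumption.

\begin{proposition}
Assume~\eqref{coerc}, let $u$ be bounded, and let $q\in\K\cap H^4$
satisfy~\eqref{CAL} and~\eqref{bc}. If $x\mapsto\frac k2|x|^2+U(x,u(t))$ is
convex for every $t$, then $q$ minimizes $\Gamma$ on $\K$. Without convexity the
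conclusion can fail.
\end{proposition}
\begin{proof}
By~\eqref{square} the Lagrangian is convex in $(q,\dot q,\ddot q)$. So for
$q+v\in\K$ the difference $\Gamma(q+v)-\Gamma(q)$ is at least
\[
\int_0^Te^{\theta t}\bigl[(\mu\ddot q+\gamma\dot q)\cdot\ddot v
+(\nu\dot q+\gamma\ddot q)\cdot\dot v+(kq+\nabla_qU)\cdot v\bigr]\,dt.
\]
Integrate by parts to remove the derivatives from $v$. The boundary terms vanish
by $v(0)=\dot v(0)=0$ and~\eqref{bc}, and the remaining integral vanishes
by~\eqref{CAL}.

For the last assertion take $n=m=1$, $u\equiv1$, $q^0=q^1=0$ and
$U(q,u)=Lu^2e^{-q^2}$ with $L>0$. Then $q\equiv0$ satisfies~\eqref{CAL}
and~\eqref{bc}. The competitor $p(t)=t^2$ has
\[
\Gamma(p)-\Gamma(0)=S-L\int_0^Te^{\theta t}\bigl(1-e^{-t^4}\bigr)\,dt
\]
with $S$ independent of $L$, and this is negative for large $L$.
\end{proof}

\section{Boundary conditions and reset of the dynamics}
\label{sec:reset}
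An on-line agent integrates Eq.~\eqref{CAL} forward from Cauchy data, and has no
reason to meet the conditions~\eqref{bc} at the end. They do hold if the first
three derivatives of $q$ vanish at $T$. The remedy proposed in~\cite{BGM} is to
damp these derivatives during pauses of the input. Fix times
$0=t_{-1}<t_0<\dots<t_{2N+1}=T$. For $i=0,\dots,N$, the weights follow
Eq.~\eqref{CAL} on $A_i=(t_{2i-1},t_{2i})$. On $B_i=(t_{2i},t_{2i+1})$ the
potential is switched off and they follow
\begin{equation}
\bar\mu q^{(4)}+2\bar\theta\bar\mu q^{(3)}
+(\bar\theta^2\bar\mu+\bar\theta\bar\gamma-\bar\nu)\ddot q
+\bar\theta(\bar\theta\bar\gamma-\bar\nu)\dot q+\bar kq=0,
\label{free}
\end{equation}
whose parameters are at our disposal. The state $(q,\dot q,\ddot q,q^{(3)})$ is
continuous at the switching times.

In~\cite{BGM} one characteristic root of Eq.~\eqref{free} is set to zero, and the
others are placed through Routh--Hurwitz and discriminant conditions, whose
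compatibility is checked by computer algebra. We keep the zero root and write the
parameters down. Let $\delta=10^{-3}$ and, for $\rho\ge1$, put
\begin{equation}
\bar\mu=1,\quad\bar\theta=\rho,\quad\bar\gamma=\rho/2,\quad
\bar\nu=\rho^2/4+\delta^2,\quad\bar k=0.
\label{param}
\end{equation}
With $D=d/dt$, Eq.~\eqref{free} factors as
\begin{equation}
(D+a_1)(D+a_2)(D+a_3)\dot q=0,\qquad
(a_1,a_2,a_3)=\Bigl(\frac\rho2-\delta,\ \frac\rho2+\delta,\ \rho\Bigr).
\label{factor}
\end{equation}

\begin{lemma}
\label{decay}
Let $q$ solve Eq.~\eqref{factor} on $[t_{2i},t_{2i+1}]$, and let
$M_i=\max_{1\le\ell\le3}|q^{(\ell)}(t_{2i})|$. Then on this interval, for
$\ell=1,2,3$,
\[
|q^{(\ell)}(t)|\le91M_i\,(2\rho)^{\ell-1}e^{-\rho(t-t_{2i})/6},\qquad
|q(t)-q(t_{2i})|\le546M_i/\rho.
\]
\end{lemma}
\begin{proof}
Put $r=\rho/6$, so that $2r\le a_j\le\rho$. Let $y_1=\dot q$,
$y_2=(D+a_1)y_1/r$ and $y_3=(D+a_2)y_2/r$. Then $y=(y_1,y_2,y_3)$ satisfies
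\[
\dot y=Gy:=-(a_1y_1,a_2y_2,a_3y_3)+r(y_2,y_3,0).
\]
Hence $y\cdot\dot y\le-r|y|^2$, and
$|y(t)|\le e^{-r(t-t_{2i})}|y(t_{2i})|$. Since $1+\rho/2\le9r$,
\[
|y(t_{2i})|\le M_i\Bigl(1+\frac{1+a_1}r+\frac{(1+a_1)(1+a_2)}{r^2}\Bigr)
\le(1+9+81)M_i .
\]
The first estimate follows because $q^{(\ell)}$ is the first block of
$G^{\ell-1}y$ and $G$ has norm at most $2\rho$. Integrating it for $\ell=1$ gives
the second.
\end{proof}

The lemma applies to any pause, whatever state the agent brings to it: a large
$\rho$ erases the derivatives and hardly moves the weights. To speak of the
trajectory issuing from arbitrary Cauchy data, we make explicit the assumption,
tacit in~\cite{BGM}, that the Cauchy problem for Eq.~\eqref{CAL} is well posed on
the closure of each $A_i$. That is, the solution exists, is unique and depends
continuously on the data. One value of $\rho$ then serves for all the pauses.

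\begin{theorem}[{\cite[Theorem~3]{BGM}}]
\label{reset}
For any Cauchy data at $t=0$ and any $\epsilon>0$, the parameters~\eqref{param}
with $\rho$ large enough give $|q^{(\ell)}(t_{2i+1})|<\epsilon$ for $\ell=1,2,3$
and $i=0,\dots,N$.
\end{theorem}
\begin{proof}
Given in Appendix~\ref{app}.
\end{proof}

The preservation of the weights is expressed in~\cite{BGM} by a threshold that
involves the Vandermonde matrix of the nonzero roots, divided by their largest
modulus $\rho$. We chose $\delta$ small in order to recover exactly that
threshold.

\begin{theorem}[{\cite[Theorem~4]{BGM}}]
\label{latch}
Choose the parameters~\eqref{param}. Let $x_j=-a_j/\rho$, let
$V=(x_j^\ell)_{\ell,j=1}^3$, and let $C$ bound the moduli of the entries of
$\Lambda=V^{-1}$. If $\epsilon>0$ and
\[
\rho>(9CM_i/\epsilon)^{1/2},
\]
then $|q(t_{2i+1})-q(t_{2i})|<\epsilon$. One may take $C=81\rho/\delta$, and the
condition then holds for all large $\rho$.
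\end{theorem}
\begin{proof}
Given in Appendix~\ref{app}.
\end{proof}

These two theorems concern the boundary conditions only. They do not assert that
the switched trajectory minimizes~\eqref{action}.

\section{Conclusions}
Written in terms of the force $\ddot q+(\gamma/\mu)\dot q$, the cognitive action
has the familiar form of a regularized risk: a squared Hilbert norm plus a
nonnegative loss, which sees the unknown only through bounded linear functionals.
In this form the existence of a minimum takes a few lines, for every measurable
input and with no convexity or growth condition on the potential. Passing from
stationarity to minimality does need a further hypothesis, such as convexity. The
reset of the dynamics is a separate matter, and follows from a factorization of
the free equation.

\appendix
\section{Proofs of theorems}
\label{app}
We use two textbook facts~\cite[Chapters~3 and~4]{Brezis}. The first is that a
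bounded sequence in a Hilbert space has a subsequence $(w_j)$ converging weakly
to some $w$, and then $\|w\|\le\liminf\|w_j\|$. The second is Fatou's lemma:
$\int\liminf f_j\le\liminf\int f_j$ for measurable $f_j\ge0$.

\medskip\noindent
{\bf Proof of Theorem~\ref{main}}:
Put $c=\gamma/\mu$ and $w=\ddot q+c\dot q$, and give $L^2((0,T),\R^n)$ the
Hilbert norm $\|w\|^2=\int_0^Te^{\theta t}|w|^2\,dt$. By~\eqref{square},
\begin{equation}
\Gamma(q)=\frac\mu2\|w\|^2+\int_0^Te^{\theta t}
\Bigl(\frac{\mu\nu-\gamma^2}{2\mu}|\dot q|^2+\frac k2|q|^2+U(q,u)\Bigr)\,dt.
\label{split}
\end{equation}
The integrand is nonnegative, since~\eqref{coerc} gives $\mu>0$ and
$\mu\nu>\gamma^2$. Every $w\in L^2$ comes from exactly one $q\in\K$: solving
$\ddot q+c\dot q=w$, with $g(t)=\int_0^te^{-cs}\,ds$, gives
\begin{equation}
\begin{split}
\dot q(t)&=e^{-ct}q^1+\int_0^te^{-c(t-s)}w(s)\,ds,\\
q(t)&=q^0+g(t)q^1+\int_0^tg(t-s)w(s)\,ds.
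\end{split}
\label{motion}
\end{equation}

We may assume $\inf_{\K}\Gamma<\infty$. Let $(q_j)$ be a minimizing sequence.
By~\eqref{split} the corresponding $w_j$ are bounded, so along a subsequence they
converge weakly to some $w$. Let $q\in\K$ be the trajectory of $w$. For fixed
$t$, the integrals in~\eqref{motion} are bounded linear functions of $w$, so
$q_j(t)\to q(t)$ and $\dot q_j(t)\to\dot q(t)$. Now use
$\|w\|\le\liminf\|w_j\|$ in the first term of~\eqref{split} and Fatou's lemma in
the second:
\[
\Gamma(q)\le\liminf_{j\to\infty}\Gamma(q_j)=\inf_{\K}\Gamma .
\]
Thus $q$ is a minimizer.\qed

\medskip\noindent
{\bf Proof of Theorem~\ref{reset}}:
The state at each switching time is bounded independently of $\rho\ge1$, by
induction. Indeed, crossing $A_i$ applies a continuous map of $\R^{4n}$ that does
not depend on $\rho$. Crossing $B_i$ preserves boundedness by Lemma~\ref{decay},
since $\rho^2e^{-\rho(t_{2i+1}-t_{2i})/6}$ is bounded for $\rho\ge1$. So the
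$M_i$ stay bounded, and the first estimate of the lemma, at $t=t_{2i+1}$, tends
to zero as $\rho\to\infty$.\qed

\medskip\noindent
{\bf Proof of Theorem~\ref{latch}}:
We have $x_1,x_2\in[-\frac23,-\frac13]$, $x_3=-1$ and $|x_1-x_2|=2\delta/\rho$.
Therefore
\[
|\det V|=|x_1x_2x_3|\,|x_1-x_2|\,|x_1-x_3|\,|x_2-x_3|\ge\frac{2\delta}{81\rho}.
\]
The cofactors of $V$ have modulus at most $2$, so $C=81\rho/\delta$ is
admissible. Since $M_i$ stays bounded, the threshold is then $O(\sqrt\rho)$, and
every large $\rho$ exceeds it.

Now let $C$ be any admissible bound. The first row of $\Lambda V=I$ gives
\[
1=\sum_{\ell=1}^3\Lambda_{1\ell}(x_1^\ell-x_2^\ell)
\le C\,(1+2+3)\,\frac{2\delta}\rho,
\]
that is, $9C\ge750\rho$. By Lemma~\ref{decay},
\[
|q(t_{2i+1})-q(t_{2i})|\le\frac{546M_i}\rho\le\frac{9CM_i}{\rho^2}<\epsilon,
\]
as claimed.\qed

\end{document}
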